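\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\tr}{tr}
\newenvironment{pf}[1]{\paragraph{Proof of #1:}}{\hfill$\square$}

\title{RevSGD: Exact Hypergradients at the Memory Cost\\ of Implicit Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentiable architecture search needs the derivative of a validation loss through the training of a supernet. Reverse mode computes it exactly but stores the whole trajectory. Implicit gradients store only a few copies of the $P$ weights, but their guarantees require a converged and strongly convex inner problem. We show that exactness and small memory are compatible when the Hessian has low effective rank. Our main theorem is that a suitably rounded step of plain SGD can be undone \emph{bit for bit} from a record of $r\cdot\mathrm{polylog}(P)$ bits, where $r=1+\gamma|\tr\nabla^2\cL|+\gamma^2\|\nabla^2\cL\|_F^2$ and $\gamma$ is the learning rate. Existing reversible training records a number of bits proportional to $P$. The theorem needs no convexity, convergence or stability, and the record length is optimal, up to logarithms, for reversal in one sweep. As a consequence, when $Tr\le P^{1-\varepsilon}$, the exact hypergradient of $T$ steps costs $O(P)$ words of memory and $O(T\log\log P)$ gradient and Hessian-vector evaluations. For polynomially small steps the count is $O(T)$, with or without momentum. Checkpointing must give up a factor $T^{\Omega(1)}$ in one resource to keep the other at this level.
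\end{abstract}

\section{Introduction}

Differentiable architecture search (DARTS) \citep{liu} treats the choice of a network as a bi-level problem, and its central computation is the hypergradient. \citet{zhang} examine this computation and describe a dilemma. Back-propagation through $T$ inner steps is exact, but its memory grows with $T$. Their method, iDARTS, therefore discards the trajectory and applies the implicit function theorem at the last iterate. Its analysis assumes that the inner loop has reached a strongly convex minimizer and that all minibatches share one Hessian. Supernets are overparameterized and trained for a limited time, and the result of such training depends on the path \citep{vicol,arbel}. What one would like is the answer of reverse mode, in the time of reverse mode, with the memory of implicit gradients.

The natural route is to run training backwards. Its obstacle is that optimization contracts, so the inverse iteration amplifies rounding errors exponentially. \citet{maclaurin} overcome this for SGD with momentum $\beta$ by recording about $P\log_2(1/\beta)$ bits per step, which is still of order $TP$ in total. SGD without momentum is regarded as non-reversible, and recent large-scale work relies on checkpointing instead \citep{engstrom}.

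However, a step of SGD destroys little information. It multiplies volumes by $\det(I-\gamma\nabla^2\cL)$, and
\[
-\log\det(I-\gamma\nabla^2\cL)=\gamma\tr\nabla^2\cL+\tfrac12\gamma^2\|\nabla^2\cL\|_F^2+\cdots .
\]
This can be far smaller than $P$, because most Hessian eigenvalues of a large network are close to zero \citep{ghorbani}. The principle of \citet{landauer} and \citet{bennett} suggests that recording this many bits should suffice. The difficulty is algorithmic. The contracted directions are unknown, change at every step and are too large to store, while rounding disturbs all $P$ coordinates. This paper gives an efficient scheme, RevSGD, whose record has essentially that length.

Our contributions are the following:
\begin{itemize}
\item We prove that a step of SGD can be reversed exactly from $O(r\log^4P)$ bits at polynomial precision, using gradients, Hessian-vector products and $O(P)$ words. A longer record buys fewer evaluations (Theorem~\ref{thm:main}). Any reversal in one sweep needs $\Omega(Tr)$ bits (Theorem~\ref{thm:lower}).
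\item We obtain exact hypergradients with a constant number of weight copies whenever $Tr\le P^{1-\varepsilon}$. The overhead in evaluations is $O(\log\log P)$, and it is constant for polynomially small steps (Corollary~\ref{cor:hyper}). The latter result extends to momentum (Theorem~\ref{thm:mom}).
\item We verify the rank condition for smooth fully connected supernets with learning rate at most $T^{-1/2}$, for $T$ up to $P^{1-\varepsilon}$ (Corollary~\ref{cor:net}).
\end{itemize}

\section{Preliminaries: DARTS and the Unrolled Inner Loop}

A supernet has weights $w\in\mathbb R^P$ and architecture parameters $\alpha\in\mathbb R^H$, which mix the candidate operations through a softmax. Let $\cL_1^t$ be the training loss on the minibatch of step $t$, and let $\cL_2$ be the validation loss. The inner loop is
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-g_t(w_t),\qquad g_t=\gamma\nabla_w\cL_1^t(\cdot,\alpha),\qquad M_t=Dg_t=\gamma\nabla_w^2\cL_1^t(\cdot,\alpha).
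\end{equation}
With $A_t=I-M_t(w_t)$ and $B_t=-\partial_\alpha g_t(w_t)$, the hypergradient is
\begin{equation}\label{eq:hyper}
\nabla_\alpha\cL_2=\partial_\alpha\cL_2+\sum_{t=0}^{T-1}B_t^\top A_{t+1}^\top\cdots A_{T-1}^\top\nabla_w\cL_2(w_T,\alpha).
\end{equation}
It can be accumulated in $O(P+H)$ numbers, provided that $w_{T-1},\dots,w_0$ are supplied in this order.

We work in fixed-point arithmetic with a precision parameter $N\ge\max\{P,16\}$. A \emph{word} has $O(\log N)$ bits. A \emph{call} is one evaluation of a minibatch gradient or of a Hessian-vector product. Calls are deterministic and minibatches can be revisited. As usual, memory bounds exclude the data and the workspace of one call. Unmarked norms are Euclidean or operator norms.

\section{Hypergradient: From Checkpointing to RevSGD}

\textbf{Truncated and implicit differentiation.} DARTS keeps one term of the sum in \eqref{eq:hyper}, and \citet{shaban} keep the last $K$. \citet{lorraine} and \citet{zhang} also freeze all matrices at the final weights, which gives a Neumann series. These methods are cheap, but in general they do not compute \eqref{eq:hyper}.

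\textbf{Checkpointing.} With $s$ stored iterates and $c$ repetitions of each step, one can reverse about $\binom{s+c}{c}$ steps \citep{griewank}, and no checkpointing schedule does better \citep{grimm}. Both $s$ and $c$ can be of order $\log T$. If either is bounded, the other is $T^{\Omega(1)}$. \citet{engstrom} apply this approach to training at scale.

\textbf{Reversible computation.} \citet{maclaurin} and \citet{mackay} record the bits lost when each coordinate is multiplied by a known factor. \citet{behrmann} invert a contractive residual map by fixed-point iteration. That inverse is approximate, and its errors compound along a long run. In lossless compression, local bits-back coding \citep{ho} attains the log-determinant rate for a general invertible map, but it forms and factors the full Jacobian.

\textbf{RevSGD: recovering a rounded point.} As in mixed-precision training, we evaluate the gradient at a rounded copy $z$ of the weights and set $w^+=w-g(z)$. Anyone who finds the lattice point $z$ recovers $w=w^++g(z)$ exactly, so no error passes to the next backward step. The backward pass looks for $z$ by a fixed-point iteration. The forward pass rehearses that iteration, sees its errors, and records a short unbiased summary of each.

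Such a summary is a very poor estimate of the error. It is a good estimate of the \emph{Hessian times} the error, and only that product enters the next iterate. Near the lattice scale a second effect takes over: wrong roundings occur only at coordinates close to a cell boundary. They become fewer as the error shrinks, so a sample of fixed size keeps reducing the error until none is left.

The tools are standard. We use CountSketch \citep{charikar}, randomized Hadamard transforms \citep{ailon}, and rotation before stochastic rounding \citep{suresh}. The task is an instance of coding with side information at the decoder \citep{slepian}. To our knowledge, the decoding scheme and its analysis are new. Table~\ref{tab} in Appendix~B compares the methods.

\section{Stochastic Rounding in RevSGD}

We first treat a single step from a point $w$ and drop the index $t$. The map $g$ need not be a gradient. Below, $N$, $R$ and $\theta$ are powers of two, with $1\le r\le N$ and $1/N\le\theta\le N$.

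\begin{assumption}\label{as:reg}
We have $\|g(w)\|\le R/2$ and $\|w\|\le NR$. On the ball of radius $R$ around $w$, the Jacobian $M=Dg$ satisfies:
\begin{enumerate}
\item $|\tr M|+\|M\|_F^2\le r$.
\item $M$ is $(\theta/R)$-Lipschitz in operator norm.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:step}
At least one of the following holds:
\begin{enumerate}
\item[(a)] $\theta\le1/2$.
\item[(b)] $\|M\|\le\lambda$ on the ball, for some $0<\lambda\le1-1/N$.
\end{enumerate}
\end{assumption}

Condition (b) says that $\gamma$ is below the inverse smoothness constant, which is the learning-rate condition of iDARTS. Condition (a) says that $\gamma\nabla^2\cL_1$ changes little over one step. It allows larger learning rates, and even steps that are not injective. Let $Q_0$ be the smallest applicable value among
\begin{equation}\label{eq:Q}
\begin{array}{lll}
\text{(i)}&\big\lceil\log_2\big(\log N/\log(1/\theta)\big)\big\rceil&\text{under (a)},\\[2pt]
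\text{(ii)}&\lceil\log(4\theta)/\log(1/\lambda)\rceil+\lceil\log_2\log_2N\rceil&\text{under (b), if }\theta>1/2,\\[2pt]
\text{(iii)}&\lceil3\log N/\log(1/\lambda)\rceil&\text{under (b)}.
\end{array}
\end{equation}
Thus $Q_0=O(\log\log N)$ under (a), and also under (b) with fixed $\theta$ and $\lambda$. If $\theta$ or $\lambda$ is $N^{-\Omega(1)}$, which we call \emph{polynomially small steps}, then $Q_0=O(1)$.

The weights lie on the grid $RN^{-14}\Z^P$. The routines $\hat g(y)$ and $\hat M(y)[v]$ return points of this grid within $RN^{-13}$ of $g(y)$ and $M(y)v$, for $y$ in the ball and $\|v\|\le NR$.

\subsection{Exact Reversal of One Step}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:reg} and~\ref{as:step} hold. Let $m\in[2,N]$ be a power of two and $Q=Q_0+\lceil\log_mN\rceil$. There are a randomized forward procedure and a deterministic backward procedure with the following properties.
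\begin{enumerate}
\item From $w$, the forward procedure returns a grid point $w^+$ with $\|w^+-(w-g(w))\|\le RN^{-9}$, and a record of $O(m^2r\log^4N)$ bits.
\item From $w^+$ and the record, the backward procedure always returns $w$ exactly.
\item The forward procedure makes $O(Q)$ calls in expectation, and the backward procedure makes $O(Q)$ calls. Each uses $O(P)$ words besides the record, and $O(P\log N)$ word operations per call.
\end{enumerate}
All constants are absolute.
\end{theorem}

We now describe the procedures. Measure lengths so that $R=1$, and pad $P$ to a power of two with dummy coordinates. Put
\[
\Delta=N^{-11},\qquad \nu=2N^{-10},\qquad q=2\log_2N+6,
\]
and let $k$ be the least power of two with $k\ge2^{13}q^2m^2r$. If $k\ge P$, we take $w^+=w-\hat g(w)$ and record $w$ itself. So assume $k<P$.

\textbf{Random objects.} The values of a random polynomial of degree less than $d$ over the field $\mathbb F_N$ are $d$-wise independent and uniform. Its seed has $d\log_2N$ bits, and we count a field operation as a word operation. From independent seeds of this kind we generate:
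\begin{itemize}
\item A rotation $U=FD_2FD_1$. Here $F$ is the orthogonal Walsh--Hadamard matrix, and each $D_i$ is diagonal with $2q$-wise independent signs.
\item A dither $u$, with pairwise independent entries uniform on $\{0,1/N,\dots,1-1/N\}$.
\item Sketches $S\in\mathbb R^{k\times P}$. Column $j$ has a single nonzero entry, a sign in row $h(j)$. The signs are $4$-wise independent, and the $h(j)$ are pairwise independent and uniform.
\end{itemize}

\textbf{Schedules.} In cases (i), (ii) and (iii) of \eqref{eq:Q}, respectively, set
\[
(i_0,a_0)=(0,1),\qquad\Big(\Big\lceil\tfrac{\log(4\theta)}{\log(1/\lambda)}\Big\rceil,\tfrac1{2\theta}\Big),\qquad\Big(\Big\lceil\tfrac{3\log N}{\log(1/\lambda)}\Big\rceil,N^{-2}\Big).
\]
Let $a_{i+1}=\max\{\theta a_i^2,\,a_i/m,\,4\nu\}$, and let $i_*$ be the first index with $a_i=4\nu$. Let $\sigma_\ell=N^2m^{-\ell}$ and $s_\ell=\min\{1,\sigma_\ell\}$, and let $\ell_*$ be the first index with $\sigma_\ell\le k/P$. The sampling rates are $p_\ell=k/(Ps_\ell)<1$ for $\ell<\ell_*$, and $p_{\ell_*}=1$.

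\begin{algorithm}[t]
\caption{RevSGD, one step}\label{alg}
\textbf{Forward procedure}, with input $w$:
\begin{algorithmic}[1]
\STATE Clear the record. Draw $U$ and $u$, and record their seeds.
\STATE $x=Uw/\Delta+u$, \quad $n=\lfloor x\rfloor$, \quad $z=\Delta U^\top n$, \quad $w^+=w-\hat g(z)$.
\STATE \emph{Stage 0.} Set $y=w^+$. Repeat $i_0$ times: $y\leftarrow w^++\hat g(y)$.
\FOR{$i=1,\dots,i_*$ (\emph{Stage 1})}
\STATE Draw a new $S$. Record its seed and the vector $\eta=S(w-y)$.
\STATE $y\leftarrow w^++\hat g(y)+\hat M(y)[S^\top\eta]$. Restart if $\|y-w\|>a_i$.
\ENDFOR
\STATE $x^0=Uy/\Delta+u$.
\FOR{$\ell=0,\dots,\ell_*$ (\emph{Stage 2})}
\STATE Let $e=n-\lfloor x^\ell\rfloor$. Record each pair $(j,e_j)$ with $e_j\ne0$ independently with probability $p_\ell$. Restart if Stage 2 has recorded more than $80k(\ell_*+1)$ pairs.
\STATE Let $\tilde e_j=e_j/p_\ell$ for the pairs just recorded, and $\tilde e_j=0$ otherwise.
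\STATE $w^\ell=w^++\hat g\big(\Delta U^\top(\lfloor x^\ell\rfloor+\tilde e)\big)$.
\STATE Let $x^{\ell+1}$ be $Uw^\ell/\Delta+u$, clipped to the box $x^0+[-N^2,N^2]^P$.
\ENDFOR
\STATE Return $w^+$ and the record.
\end{algorithmic}
\textbf{Backward procedure}, with input $w^+$ and the record: run Stages 0--2 without the restart tests, reading the seeds, the vectors $\eta$ and the pairs from the record. Return $w^{\ell_*}$.
\end{algorithm}

Algorithm~\ref{alg} gives both procedures. Stage~1 is a Newton iteration in which a recorded sketch replaces the linear solve. It rests on the following standard estimate.

\begin{lemma}\label{lem:sketch}
For a fixed matrix $X$ and vector $e$, $\ \E\|X(S^\top S-I)e\|^2\le2\|X\|_F^2\|e\|^2/k$.
\end{lemma}

Stage~1 stalls at the scale of the rounding noise, where many entries of $n$ may still be wrong. Stage~2 removes these errors. It needs the rotated Jacobian to be flat, and few entries of $x$ to be close to an integer.

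\begin{lemma}\label{lem:flat}
Let $\widetilde M=UM(w)U^\top$. With probability at least $31/32$, every entry of $\widetilde M-\frac{\tr M(w)}{P}I$ has absolute value at most $6q\sqrt r/P$.
\end{lemma}

\begin{lemma}\label{lem:dither}
Let $d_j$ be the distance from $x_j$ to $\Z$, and let $\pi_j^\ell=\min\{1,\sigma_\ell^2/d_j^2\}$, with $\pi^\ell_j=1$ if $d_j=0$. With probability at least $31/32$, we have $\sum_j\pi_j^\ell\le10Ps_\ell$ for all $\ell\le\ell_*$.
\end{lemma}

The next lemma is the core of the proof. Every round of Stage~2 uses the same rotation and dither, so the wrong entries depend on both in a complicated way. The lemma avoids this dependence by fixing $U$ and $u$ and taking all cancellation from the fresh sampling.

\begin{lemma}\label{lem:core}
Fix $U$ and $u$ satisfying the conclusions of Lemmas~\ref{lem:flat} and~\ref{lem:dither}, and fix $x^0$ with $\|x^0-x\|_\infty\le N^2$. Run Stage~2 without its restart test. Then $\E(x_j^\ell-x_j)^2\le\sigma_\ell^2$ for all $j$ and all $\ell\le\ell_*$, and each round records at most $10k$ pairs in expectation.
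\end{lemma}

\subsection{Optimality of the Record Length}

A \emph{one-sweep reversal} has two phases. The first sees all the losses and leaves a state of $\mathsf S$ bits. The second, for $t=T-1,\dots,0$, is shown $g_t$ and must then output an estimate of $w_t$. It may remember everything it has been shown. Computation is unlimited, shared randomness is free, and on every instance all estimates must be accurate simultaneously with probability at least $1/2$. With $m=2$, RevSGD is a one-sweep reversal with $\mathsf S=O(P\log N+Tr\log^4N)$, where the first term is the final weights.

We also consider SGD with momentum $\beta\in(0,1)$:
\begin{equation}\label{eq:mom}
v_{t+1}=\beta v_t+g_t(w_t),\qquad w_{t+1}=w_t-v_{t+1},\qquad v_0=0.
\end{equation}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item Let $2\le r\le P$. There is a family of convex quadratic losses with $\|M_t\|\le3/4$ and $\tr M_t+\|M_t\|_F^2\le r$ on which every one-sweep reversal of \eqref{eq:sgd} with coordinate errors below $1/4$ has $\mathsf S\ge\lfloor r/2\rfloor(T-1)-1$.
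\item There is a family of linear losses on which every one-sweep reversal of \eqref{eq:mom} with coordinate errors below $\beta/6$ has $\mathsf S\ge P(T-2)/h-1$, where $h=\lceil\log4/\log(1/\beta)\rceil$.
\end{enumerate}
\end{theorem}

The first part matches the record length of Theorem~\ref{thm:main} up to logarithms. The second shows that the order $TP$ in \citet{maclaurin} is the price of reversing momentum in one sweep. Theorem~\ref{thm:mom} will avoid it by consulting $O(\log P)$ earlier minibatches.

\subsection{Differentiable Architecture Search with Exact Hypergradients}

From now on $\varepsilon>0$ is fixed, $N=P^{O(1)}$, and $P$ is large. Constants may depend on these exponents and on $\beta$. Hypotheses on the iterates refer to every iterate that the rounded run can produce. Numbers of calls are expectations.

\begin{corollary}\label{cor:hyper}
Suppose Assumptions~\ref{as:reg} and~\ref{as:step} hold at every step and $Tr\le P^{1-\varepsilon}$. Then RevSGD trains for $T$ steps and evaluates \eqref{eq:hyper} with $O(P+H)$ words and $O(T(1+Q_0))$ calls. The output agrees bit for bit with that of reverse mode applied to the same run with all iterates stored.

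Suppose in addition that the following are $P^{O(1)}$: the numbers $R$ and $1/R$, the norms of all products $A_{t-1}\cdots A_s$ along the exact-arithmetic run, and the norms and Lipschitz constants of $\partial_\alpha g_t$ and $\nabla\cL_2$ within distance $R$ of the iterates. Then, for any constant $C$ and a suitable $N=P^{O(1)}$, the output is within $P^{-C}$ of the exact-arithmetic hypergradient.
\end{corollary}

The hypotheses of the second part say that the derivative itself is well conditioned. Reversal does not need them, and neither part bounds the inverses of the products $A_{t-1}\cdots A_s$. In an architecture search, the output is the derivative for the sampled minibatches. Up to the error $P^{-C}$, it is therefore an unbiased gradient of the expected validation loss after $T$ steps, with no truncation bias and no need for a common minibatch Hessian.

\begin{theorem}\label{thm:mom}
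Fix $\beta\in(0,1)$ and $C>0$, and let $T\ge\log P$ and $Tr\le P^{1-\varepsilon}$. Suppose the iterates have norm at most $NR$. Suppose that, within distance $R\log^2P$ of every iterate, every minibatch satisfies $\|g_s\|\le R/2$, $\|M_s\|\le P^{-\varepsilon}$ and items 1--2 of Assumption~\ref{as:reg}. Then, with calls of sufficient polynomial accuracy, one can run \eqref{eq:mom} with error at most $RP^{-C}$ per step, and list the iterates of this run in reverse order to accuracy $RP^{-C}$, using $O(P)$ words and $O(T)$ calls.
\end{theorem}

This list is all that reverse-mode differentiation of \eqref{eq:mom} requires.

Finally, the bound on $r$ can follow from the architecture. Call a supernet \emph{fully connected} if its weights are $E$ matrices of size $d\times d$, each applied to one vector per sample in a directed acyclic graph. The other operations, such as activations, skip connections and softmax mixing, are arbitrary smooth maps that do not involve $w$. The minibatch loss is a smooth function of the outputs on $b$ samples.

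\begin{corollary}\label{cor:net}
Consider a fully connected supernet with $b,E=P^{o(1)}$ and $\|w_0\|\le P^{O(1)}$. Suppose the first three derivatives in $w$ of the minibatch losses have operator norm at most $P^{o(1)}$ within distance $1$ of the iterates. Let $P^\varepsilon\le T\le P^{1-\varepsilon}$ and $\gamma\le T^{-1/2}$. Then reverse-mode differentiation through $T$ steps of SGD, with or without momentum, can be carried out at any polynomial precision with $O(P+H)$ words and $O(T)$ calls.
\end{corollary}

The training time $\gamma T$ may be as large as $\sqrt T$, and the weights need not stay near their initialization.

\section{Conclusion}

The memory needed to run SGD backwards is governed by the trace and Frobenius norm of the Hessian. When these are small relative to the number of weights, the exact hypergradient fits in the memory of an implicit gradient, at constant or nearly constant overhead in calls.

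The results are asymptotic. Our constants and word length are large and unoptimized, and we report no experiments. The lower bound concerns one-sweep reversal, and does not apply to every hypergradient algorithm. We assume smooth losses, so ReLU networks are not covered, and neither are adaptive optimizers such as Adam. For convolutional supernets, $r$ has to be bounded by other means than Corollary~\ref{cor:net}.

{\small
\begin{thebibliography}{99}
\bibitem[Ailon and Chazelle(2009)]{ailon} N. Ailon and B. Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 2009.
\bibitem[Arbel and Mairal(2022)]{arbel} M. Arbel and J. Mairal. Non-convex bilevel games with critical point selection maps. \emph{NeurIPS}, 2022.
\bibitem[Behrmann et~al.(2019)]{behrmann} J. Behrmann, W. Grathwohl, R. Chen, D. Duvenaud and J.-H. Jacobsen. Invertible residual networks. \emph{ICML}, 2019.
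\bibitem[Bennett(1973)]{bennett} C. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Dev.}, 1973.
\bibitem[Charikar et~al.(2002)]{charikar} M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
\bibitem[Engstrom et~al.(2025)]{engstrom} L. Engstrom, A. Ilyas, B. Chen, A. Feldmann, W. Moses and A. Madry. Optimizing ML training with metagradient descent. arXiv:2503.13751, 2025.
\bibitem[Franceschi et~al.(2017)]{franceschi} L. Franceschi, M. Donini, P. Frasconi and M. Pontil. Forward and reverse gradient-based hyperparameter optimization. \emph{ICML}, 2017.
\bibitem[Ghorbani et~al.(2019)]{ghorbani} B. Ghorbani, S. Krishnan and Y. Xiao. An investigation into neural net optimization via Hessian eigenvalue density. \emph{ICML}, 2019.
\bibitem[Griewank(1992)]{griewank} A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. \emph{Optim. Methods Softw.}, 1992.
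\bibitem[Grimm et~al.(1996)]{grimm} J. Grimm, L. Pottier and N. Rostaing-Schmidt. Optimal time and minimum space-time product for reversing a certain class of programs. In \emph{Computational Differentiation}, SIAM, 1996.
\bibitem[Ho et~al.(2019)]{ho} J. Ho, E. Lohn and P. Abbeel. Compression with flows via local bits-back coding. \emph{NeurIPS}, 2019.
\bibitem[Kovachki and Stuart(2021)]{kovachki} N. Kovachki and A. Stuart. Continuous time analysis of momentum methods. \emph{JMLR}, 2021.
\bibitem[Landauer(1961)]{landauer} R. Landauer. Irreversibility and heat generation in the computing process. \emph{IBM J. Res. Dev.}, 1961.
\bibitem[Liu et~al.(2019)]{liu} H. Liu, K. Simonyan and Y. Yang. DARTS: Differentiable architecture search. \emph{ICLR}, 2019.
\bibitem[Lorraine et~al.(2020)]{lorraine} J. Lorraine, P. Vicol and D. Duvenaud. Optimizing millions of hyperparameters by implicit differentiation. \emph{AISTATS}, 2020.
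\bibitem[MacKay et~al.(2018)]{mackay} M. MacKay, P. Vicol, J. Ba and R. Grosse. Reversible recurrent neural networks. \emph{NeurIPS}, 2018.
\bibitem[Maclaurin et~al.(2015)]{maclaurin} D. Maclaurin, D. Duvenaud and R. Adams. Gradient-based hyperparameter optimization through reversible learning. \emph{ICML}, 2015.
\bibitem[O'Donnell(2014)]{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Shaban et~al.(2019)]{shaban} A. Shaban, C.-A. Cheng, N. Hatch and B. Boots. Truncated back-propagation for bilevel optimization. \emph{AISTATS}, 2019.
\bibitem[Singh et~al.(2021)]{singh} S. P. Singh, G. Bachmann and T. Hofmann. Analytic insights into structure and rank of neural network Hessian maps. \emph{NeurIPS}, 2021.
\bibitem[Slepian and Wolf(1973)]{slepian} D. Slepian and J. Wolf. Noiseless coding of correlated information sources. \emph{IEEE Trans. Inf. Theory}, 1973.
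\bibitem[Suresh et~al.(2017)]{suresh} A. T. Suresh, F. Yu, S. Kumar and H. B. McMahan. Distributed mean estimation with limited communication. \emph{ICML}, 2017.
\bibitem[Vicol et~al.(2022)]{vicol} P. Vicol, J. Lorraine, F. Pedregosa, D. Duvenaud and R. Grosse. On implicit bias in overparameterized bilevel optimization. \emph{ICML}, 2022.
\bibitem[Zhang et~al.(2021)]{zhang} M. Zhang, S. Su, S. Pan, X. Chang, E. Abbasnejad and R. Haffari. iDARTS: Differentiable architecture search with stochastic implicit gradients. \emph{ICML}, 2021.
\end{thebibliography}}

\section*{A. Proofs}

\begin{pf}{Lemma~\ref{lem:sketch}}
Let $X_a$ be the columns of $X$ and $\chi_a$ the signs of $S$. Then
\[
X(S^\top S-I)e=\sum_{a<b}\chi_a\chi_b\,\mathbf 1\{h(a)=h(b)\}\,(X_ae_b+X_be_a).
\]
The products $\chi_a\chi_b$ are orthonormal and independent of $h$. Hence the second moment equals $k^{-1}\sum_{a<b}\|X_ae_b+X_be_a\|^2$, which is at most $2\|X\|_F^2\|e\|^2/k$.
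\end{pf}

\begin{pf}{Lemma~\ref{lem:flat}}
Fix $X$ with $\|X\|_F^2\le r$, and let $D=\mathrm{diag}(\chi)$ have $2q$-wise independent signs. Then
\begin{equation}\label{eq:chaos}
(FDXDF^\top)_{ij}=\sum_aF_{ia}F_{ja}X_{aa}+Y_{ij},\qquad Y_{ij}=\sum_{a\ne b}F_{ia}F_{jb}X_{ab}\chi_a\chi_b .
\end{equation}
Since $|F_{ia}|=P^{-1/2}$, we have $\E Y_{ij}^2\le2r/P^2$. By hypercontractivity \citep[Theorem 9.21]{odonnell}, a polynomial $Y$ of degree two in independent signs satisfies $\|Y\|_{L^q}\le(q-1)\|Y\|_{L^2}$. As $q$ is even, $\E Y_{ij}^q$ is the same under $2q$-wise independence. Markov's inequality gives $\Pr(|Y_{ij}|>3q\sqrt r/P)\le2^{-q}$.

Apply this to $M(w)$ and $D_1$. Then condition on $D_1$ and apply it to $M'=FD_1M(w)D_1F^\top$ and $D_2$. All $2P^2$ bounds hold except with probability $2P^22^{-q}\le1/32$. In that case the first application gives $|M'_{aa}-\tr M(w)/P|\le3q\sqrt r/P$ for all $a$. We have $\sum_aF_{ia}F_{ja}=\delta_{ij}$ and $\sum_a|F_{ia}F_{ja}|=1$. So in the second application, the first sum in \eqref{eq:chaos} is within $3q\sqrt r/P$ of $\delta_{ij}\tr M(w)/P$. Adding $Y_{ij}$ proves the claim.
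\end{pf}

\begin{pf}{Lemma~\ref{lem:dither}}
The claim is trivial when $\sigma_\ell\ge1$. Fix $U$ and consider $\sigma_\ell<1$. By the choice of $\ell_*$, we have $\sigma_\ell>k/(Pm)\ge1/N$. The point $x_j$ is uniform on $N$ equally spaced points modulo $1$, so $\Pr(d_j\le\tau)\le2\tau+1/N$. Therefore
\[
\E\pi_j^\ell\le\int_0^1\Pr\big(d_j\le\sigma_\ell/\sqrt\tau\big)\,d\tau\le4\sigma_\ell+1/N\le5\sigma_\ell .
\]
For fixed $\ell$, the $\pi_j^\ell$ are pairwise independent and lie in $[0,1]$. Their sum has mean and variance at most $5P\sigma_\ell$. By Chebyshev's inequality it exceeds $10P\sigma_\ell$ with probability at most $1/(5P\sigma_\ell)$. These bounds form a geometric series, whose sum is at most $2/(5P\sigma_{\ell_*})\le2m/(5k)\le1/32$.
\end{pf}

\begin{pf}{Lemma~\ref{lem:core}}
We use induction on $\ell$. The moment bound holds at $\ell=0$. Assume it at $\ell$, and drop this index from $\sigma$, $s$, $p$ and $\pi_j$.

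\emph{The wrong entries.} Put $\delta_j=x_j^\ell-x_j$. If $e_j\ne0$, an integer lies between $x_j$ and $x_j^\ell$, so $|\delta_j|\ge d_j$. Hence $\Pr(e_j\ne0)\le\pi_j$. Since $p\le k/(Ps)$, also in the last round, the expected number of recorded pairs is at most $p\sum_j\pi_j\le10k$.

The integer $e_j$ satisfies $|e_j|<|\delta_j|+1$. Considering $|\delta_j|\le1$ and $|\delta_j|>1$ separately gives $e_j^2\le\mathbf 1\{e_j\ne0\}+4\delta_j^2$. Thus $\E e_j^2\le\pi_j+4\sigma^2$, and both for $\sigma\le1$ and for $\sigma\ge1$,
\begin{equation}\label{eq:e}
\E e_j^2\le5\sigma^2/s^2,\qquad\sum_j\E e_j^2\le14P\sigma^2/s .
\end{equation}
It remains to prove the moment bound at $\ell+1$ when $\ell<\ell_*$. In this case $Ps>k$.

\emph{Linearization.} The clipping box contains both $x$ and $x^\ell$, so $|e_j|\le3N^2$ always. As $1/p\le P$, we get $\|\tilde e-e\|\le3N^2P^{3/2}\le N^4$. The gradient is evaluated at $z'=z+\Delta U^\top(\tilde e-e)$. Every entry of $n-x+u$ lies in $(-1,1)$, so $\|z-w\|\le\Delta\sqrt P$. The segment from $z$ to $z'$ thus lies within $2\Delta N^4\le1$ of $w$. Using $w=w^++\hat g(z)$,
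\[
Uw^\ell/\Delta+u-x=U\big(\hat g(z')-\hat g(z)\big)/\Delta=\widetilde M(\tilde e-e)+\zeta,
\]
where
\[
\|\zeta\|\le2\theta\Delta N^8+2N^{-13}/\Delta\le4N^{-2}\le\frac1{2N}\le\frac{\sigma}{2m}.
\]
The last inequality uses $\sigma>k/P\ge m/N$.

\emph{Contraction.} Given $e$, the entries of $\tilde e-e$ are independent and centered, with variances at most $e_j^2/p$. Lemma~\ref{lem:flat} gives $\widetilde M_{ij}^2\le72q^2r/P^2+2\cdot\mathbf 1\{i=j\}\,r^2/P^2$. With \eqref{eq:e} and $Ps>k$,
\[
\E\big(\widetilde M(\tilde e-e)\big)_i^2
\le\frac{Ps}{k}\Big(\frac{72q^2r}{P^2}\cdot\frac{14P\sigma^2}{s}+\frac{2r^2}{P^2}\cdot\frac{5\sigma^2}{s^2}\Big)
\le\sigma^2\Big(\frac{1008\,q^2r}{k}+\frac{10r^2}{k^2}\Big)\le\frac{\sigma^2}{4m^2}.
\]
Clipping to a box that contains $x$ increases no coordinate error. By Minkowski's inequality, $\|x_i^{\ell+1}-x_i\|_{L^2}\le\sigma/(2m)+\sigma/(2m)=\sigma_{\ell+1}$.
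\end{pf}

\begin{pf}{Theorem~\ref{thm:main}}
\emph{Accuracy and exactness.} Since $\|M\|\le\sqrt r$ and $\|z-w\|\le\Delta\sqrt P$,
\begin{equation}\label{eq:acc}
\|\hat g(z)-g(w)\|\le\sqrt{rP}\,\Delta+N^{-13}\le N^{-10}+N^{-13}.
\end{equation}
This gives the accuracy of $w^+$, and also $\|w^+-w\|\le1$. The entries of $U$ lie in $\Z/P$, and each $1/p_\ell$ is an integer. So all vectors in Algorithm~\ref{alg} have dyadic entries of $O(\log N)$ bits and are computed exactly. The backward procedure therefore repeats the accepted forward attempt. In the last round $\tilde e=e$, so $w^{\ell_*}=w^++\hat g(z)=w$.

\emph{Stage 0.} Under (b), a round maps an error $a\le1$ to at most $\lambda a+\nu\le1$, by \eqref{eq:acc}. After $i_0$ rounds the error is at most $\lambda^{i_0}+N\nu$, which is at most $a_0$ in cases (ii) and (iii). In case (i), $\|y-w\|\le1=a_0$ already. In all cases $\theta a_0\le1/2$.

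\emph{Stage 1.} The sequence $a_i$ at least halves until it reaches $4\nu$, so $i_*\le10\log_2N\le5q$. Until it reaches this floor, $\theta a_i$ is squared in each round in which it exceeds $1/m$, and is divided by $m$ in the other rounds. Comparing with \eqref{eq:Q} gives $i_0+i_*=O(Q)$.

Suppose that $f=w-y$ has norm at most $a_i$, and let $y'$ be the next iterate. We have $\|S^\top Sf\|\le P\|f\|\le N$, so the call to $\hat M$ is admissible. By \eqref{eq:acc}, up to an error of norm at most $\nu$,
\[
y'-w=\big[g(y)+M(y)f-g(w)\big]+M(y)(S^\top S-I)f .
\]
The bracket has norm at most $\theta a_i^2/2$. The sketch is independent of $y$. By Lemma~\ref{lem:sketch}, the last term has norm at most $a_i/(4m)$, except with probability $32m^2r/k\le2^{-8}q^{-2}$. Outside this event,
\[
\|y'-w\|\le\tfrac12\theta a_i^2+\tfrac14(a_i/m)+\tfrac14(4\nu)\le a_{i+1}.
\]
So Stage~1 restarts with probability at most $5q\cdot2^{-8}q^{-2}\le1/32$. If it does not, then $\|x^0-x\|_\infty\le4\nu/\Delta=8N\le N^2$.

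\emph{Stage 2.} Suppose that Stage~1 did not restart and that the events of Lemmas~\ref{lem:flat} and~\ref{lem:dither} hold. By Lemma~\ref{lem:core} and Markov's inequality, Stage~2 restarts with probability at most $1/8$. An attempt is therefore accepted with probability at least $1-3/32-1/8>3/4$. The restart tests and the clipping keep every call inside the ball, also in rejected attempts.

\emph{Resources.} We have $\ell_*\le\lceil3\log_mN\rceil$, so an attempt makes $O(Q)$ calls. It holds a constant number of vectors. Generating the random objects and applying $U$ take $O(P\log N)$ operations. The record consists of $O(q+k(i_*+\ell_*+1))$ words, which is $O(m^2r\log^4N)$ bits.
\end{pf}

\begin{pf}{Theorem~\ref{thm:lower}}
In both parts $w_0=0$. We construct a family $\mathcal F$ of instances in which accurate outputs determine $g_{t-1}$ before it is shown. By averaging, some value of the randomness succeeds on half of $\mathcal F$. Fix this value. From the state alone one can then simulate the second phase on a successful instance, supplying each loss as it is deduced. Successful instances thus have distinct states, and $\mathsf S\ge\log_2|\mathcal F|-1$.

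For part 1, let $\Pi$ project on the first $\lfloor r/2\rfloor$ coordinates. Take $g_t(w)=\frac34(\Pi w-b_t)$, where the $b_t$ are $0/1$ vectors supported on these coordinates and $b_{T-1}=0$. Then $M_t=\frac34\Pi$ satisfies the stated bounds, and $w_t=\frac14w_{t-1}+\frac34b_{t-1}$. A coordinate of $w_t$ lies in $[0,\frac14]$ or in $[\frac34,1]$, according to the corresponding bit of $b_{t-1}$. So the estimate of $w_t$ determines $b_{t-1}$, and $\log_2|\mathcal F|=\lfloor r/2\rfloor(T-1)$.

For part 2, let $g_t\equiv b_t\in\{0,1\}^P$, with $b_t=0$ unless $h$ divides $t$ and $t\le T-3$. For $t\le T-2$, the estimates of $w_t$ and $w_{t+1}$ determine $v_t=(w_t-w_{t+1}-b_t)/\beta$ with coordinate errors below $1/3$. If $h$ divides $t-1$, the entries of $v_t-b_{t-1}$ lie in $[0,\frac13]$, because $\beta^h\le1/4$. So $b_{t-1}$ is determined, and $\log_2|\mathcal F|\ge P(T-2)/h$.
\end{pf}

\begin{pf}{Corollary~\ref{cor:hyper}}
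Apply Theorem~\ref{thm:main} at each step with $m=\Theta(P^{\varepsilon/4})$. Then $Q=Q_0+O(1)$, and the $T$ records take $O(P^{1-\varepsilon/2}\log^4P)=o(P)$ bits in total. The backward procedure supplies exactly the iterates that reverse mode would have stored. This proves the first part.

For the second part, mark the exact-arithmetic run with bars. Let $\Gamma\ge1$ bound the products of the $\bar A_t$, and put $\rho=\theta/R$, $\xi=RN^{-9}$ and $D=2T\Gamma\xi$. Take $N$ so large that $D\le R$ and $T\Gamma\rho D\le1/2$. As long as $\|w_t-\bar w_t\|\le D$,
\[
w_{t+1}-\bar w_{t+1}=\bar A_t(w_t-\bar w_t)+f_t,\qquad\|f_t\|\le\xi+\rho D^2/2\le2\xi .
\]
By induction, $\|w_t-\bar w_t\|\le D$ for all $t$, and so $\|A_t-\bar A_t\|\le\rho D$. Expanding a product of the $A_t$ around that of the $\bar A_t$ shows that they differ by at most $\Gamma((1+\Gamma\rho D)^T-1)\le2T\Gamma^2\rho D$. Hence \eqref{eq:hyper} changes by at most $P^{O(1)}\xi$, with an exponent independent of $N$. Rounding errors in evaluating \eqref{eq:hyper} are amplified by the same bounded products. It remains to take $N$ to be a sufficiently large power of $P$.
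\end{pf}

\begin{pf}{Theorem~\ref{thm:mom}}
For small steps, the velocity is nearly a function of the weights; compare the invariant manifold of \citet{kovachki}. We use this to treat a block of steps as one step without momentum. Set $R=1$, $\lambda=P^{-\varepsilon}$ and $\bar\beta=(1+\beta)/2$. Choose $W=\Theta(\log P)$ with $\bar\beta^W\le P^{-C-1}$. Put $g_s=0$ for $s<0$ and for $s\ge T$.

\emph{The block map.} Let $t$ be a multiple of $W$, and let $w$ be within $O(W)$ of the iterate at time $t$. Seek a solution of the recursion \eqref{eq:mom} on $[t-W,t+W]$ with $v_{t-W}=0$ and $w_t=w$. Eliminating the velocities gives
\begin{equation}\label{eq:bvp}
w_s=w+\sum_{j=t-W}^{t+W-1}c_{sj}\,g_j(w_j),\qquad|c_{sj}|\le\frac1{1-\beta},
\end{equation}
with fixed scalars $c_{sj}$. The right side maps the paths within distance $W/(1-\beta)$ of $w$ into themselves. It contracts by $O(W\lambda)=P^{-\Omega(1)}$ in the maximum of the Euclidean norms. So there is a unique solution among these paths, and it is $C^1$ in $w$. The matrices $Z_s=\partial w_s/\partial w-I$ satisfy
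\[
Z_s=\sum_jc_{sj}M_j(w_j)(I+Z_j).
\]
This identity gives, in turn, $\|Z_s\|=O(W\lambda)$, $\|Z_s\|_F=O(W\sqrt r)$ and $|\tr Z_s|=O(W^2r)$. The last bound uses $|\tr(M_jZ_j)|\le\|M_j\|_F\|Z_j\|_F$. Subtracting the identity at two values of $w$ shows that $Z_s$ is $O(W\theta)$-Lipschitz.

Let $G_t(w)=w-w_{t+W}$, whose Jacobian is $-Z_{t+W}$. After $N$ is increased to a larger power of $P$, the map $G_t$ satisfies Assumption~\ref{as:reg} with radius $O(W)$ and with $O(W^2r)$ in place of $r$. It satisfies Assumption~\ref{as:step}(b) with $O(W\lambda)$ in place of $\lambda$. Hence $Q_0=O(1)$.

\emph{Evaluating the block map.} Starting from the constant path, $O(1)$ Picard iterations of \eqref{eq:bvp} give any polynomial accuracy. The paths need not be stored. Path $i+1$ starts with zero velocity and is driven by the gradients along path $i$, so it is determined by path $i$ and its own initial position. Given the initial positions of paths $1,\dots,i$, one sweep over the window generates these paths together. The same sweep finds the initial position that makes path $i+1$ pass through $w$ at time $t$. Thus $G_t(w)$ and $v_t$ cost $O(W)$ calls and $O(P)$ words. Jacobian-vector products of $G_t$ are obtained by finite differences at a higher polynomial precision.

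\emph{The forward run.} Apply Theorem~\ref{thm:main} to $G_0,G_W,G_{2W},\dots$ with $m=\Theta(P^{\varepsilon/4})$. This takes $O(T)$ calls and $o(P)$ bits of records. Within each block, the run is the solution of \eqref{eq:bvp} through the first iterate of the block. It starts with $v_0=0$ and obeys \eqref{eq:mom} inside the blocks. At a junction the weights move by $O(WN^{-9})$.

To bound the jump in the velocity, compare two solutions on $[t,t+W]$ with the same final weights. One belongs to the current block, and the other has $v_t=0$, as prescribed for the next block. Let $y_s$ be the distance between their velocities, so that $y_t=O(1)$ and
\[
y_{s+1}\le\beta y_s+\lambda\sum_{s<j\le t+W}y_j .
\]
For $Y=\max_sy_s\bar\beta^{\,t-s}$, summing two geometric series gives $Y\le y_t+4\lambda Y/(1-\beta)^2$. Hence $Y\le2y_t$ and $y_{t+W}=O(\bar\beta^W)$. The velocities of the solution of \eqref{eq:bvp} are $O(\lambda)$-Lipschitz in $w$, so the move in the weights adds $O(WN^{-9})$. For a large enough $N$, the error at a junction is at most $P^{-C}$.

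\emph{The backward run.} Theorem~\ref{thm:main} returns the first iterate of each block exactly, in reverse order. From it, recompute the velocity and run the block forward. Then invert the block step by step, as in \citet{maclaurin}, using $w_s=w_{s+1}+v_{s+1}$ and $v_s=(v_{s+1}-g_s(w_s))/\beta$. Each step amplifies errors by a constant factor, so a block amplifies them by $e^{O(W)}=P^{O(1)}$. Words of $O(\log P)$ bits absorb this factor, and no error passes between blocks.
\end{pf}

\begin{pf}{Corollary~\ref{cor:net}}
We first bound the rank of the Hessian; see \citet{singh} for finer results of this kind. Fix $w$ and a minibatch. Let $V$ be the space of weight perturbations in which the perturbation of each matrix annihilates the $b$ vectors to which that matrix is applied. Its codimension is at most $bEd$. By induction along the graph, a perturbation in $V$ changes no activation, so the loss is constant on $w+V$. The Hessian, as a symmetric form, therefore vanishes on $V\times V$. Since $P=Ed^2$, its rank is at most $2bEd=2b\sqrt{EP}=P^{1/2+o(1)}$.

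Let $\Lambda=P^{o(1)}$, $\Lambda\ge1$, bound the three derivatives, and take $R=\Theta(\Lambda/\sqrt T)$ with $R\ge2\Lambda/\sqrt T$. Then $R\log^2P\le1$ and $\|M_t\|\le\Lambda/\sqrt T\le P^{-\varepsilon/3}$. By the rank bound we may take $r=1+P^{1/2+o(1)}/\sqrt T$, so
\[
Tr\le P^{1-\varepsilon}+P^{1-\varepsilon/2+o(1)}\le P^{1-\varepsilon/3}.
\]
Corollary~\ref{cor:hyper}, with $Q_0=O(1)$, and Theorem~\ref{thm:mom} now apply with $\varepsilon/3$ in place of $\varepsilon$.
\end{pf}

\section*{B. Comparison of methods to compute the hypergradient}

Table~\ref{tab} lists the cost of training for $T$ steps and computing one hypergradient at polynomial precision. ``Exact'' means that the method differentiates the whole computed run. The RevSGD rows require Assumptions~\ref{as:reg} and~\ref{as:step}, and they use $O(P\log P)$ further word operations per call.

\begin{table}[h]
\centering\small
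\caption{Calls and memory of hypergradient methods. Memory is in words unless stated otherwise.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Method&Calls&Memory&Exact\\
\hline\hline
Neumann series \citep{zhang}&$O(T+K)$&$O(P+H)$&no\\
Reverse mode \citep{franceschi}&$O(T)$&$O(TP+H)$&yes\\
Forward mode, one direction at a time&$O(TH)$&$O(P+H)$&yes\\
$s$ checkpoints, $s$ fixed \citep{griewank}&$\Theta(T^{1+1/s})$&$O(sP+H)$&yes\\
Reversible momentum \citep{maclaurin}&$O(T)$&$O(P+H)$ and $\Theta(TP\log\frac1\beta)$ bits&yes\\
\hline
RevSGD, $m=2$&$O(T(Q_0+\log P))$&$O(P+H)$ and $O(Tr\log^4P)$ bits&yes\\
RevSGD, $Tr\le P^{1-\varepsilon}$&$O(T(Q_0+1))$&$O(P+H)$&yes\\
\quad with polynomially small steps&$O(T)$&$O(P+H)$&yes\\
\hline
\end{tabular}
\end{table}

\end{document}
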